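# Understanding What to Replay via Feature Learning: An Intermediate Angle Is Order-Optimal in a Signal-Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A replay method for continual learning (CL) must decide which examples to keep. Experiments favor examples that are neither very typical nor very atypical. We prove a version of this rule for two-layer ReLU$^q$ networks ($q>2$, fixed output layer) that learn any number of classes one at a time. The data follow a high-dimensional signal-noise model with tree-structured class similarities. Training is gradient flow from small initialization, run to convergence on the last task. We show that *keeping every old class takes buffers of size $\Theta(\Gamma^2P^2)$*, where $\Gamma$ is an explicit function of the angles between classes and $P$ is an explicit function of the incoming data. The constants do not depend on the number of classes. The lower bound holds for every selection rule. The upper bound is attained by $M$ examples whose angle $\theta$ to the class prototype satisfies $\cot\theta\asymp M^{-1/2}$, provided the data contain them. Replaying examples that are too clean, like replaying examples that are too noisy, drives the test error of an old class close to one. On an explicit family of datasets, this intermediate angle needs polynomially less memory than random sampling, herding, small-angle sampling and big-angle sampling.

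## 1. Introduction

In continual learning (CL), a model meets its tasks one after another, and training on a new task can destroy what it learned before (McCloskey & Cohen, 1989). A standard remedy is to store a few old examples and replay them. Memory is limited, so the method must choose what to store.

Random sampling and herding (Rebuffi et al., 2017) try to represent the old distribution. Other methods keep the easiest or the hardest examples. Several empirical studies find that examples of intermediate difficulty do better (Xia et al., 2023; Hacohen & Tuytelaars, 2024). Wan et al. (2025) give this finding a geometric form. Their *mid-angle sampling* keeps examples with moderate cosine similarity to the class prototype, and in their experiments it beats random sampling, herding and both extremes.

Their theory does not cover this choice. It relates forgetting to the angle between two binary tasks, in a model where all examples of a class carry the same signal. It therefore cannot say why an intermediate angle should help, which angle is best, or whether another rule could do much better. Wan et al. leave richer task settings and better replay methods to future work.

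In this paper we let the signal strength vary across examples and answer these questions up to constant factors. We identify the limit of gradient flow for an arbitrarily long sequence of classes. From this limit we derive the smallest buffer that prevents forgetting and the angle at which it must be filled.

### 1.1. Problem Setup

We study class-incremental learning with $K\ge2$ tasks, where task $k$ introduces class $k$.

**Definition 1.1.** *Let $\boldsymbol\mu_1,\dots,\boldsymbol\mu_K\in\mathbb R^d$ be linearly independent unit vectors, called prototypes. Let $\boldsymbol\Pi$ project onto the orthogonal complement of their span.*

1. *An example of class $k$ is $\mathbf x=s\boldsymbol\mu_k+\boldsymbol\xi$, with strength $s>0$ and independent noise $\boldsymbol\xi\sim N(\mathbf 0,\boldsymbol\Pi/(d-K))$.*
2. *The training set $S_k$ is a finite nonempty set of such examples, with arbitrary fixed strengths.*
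3. *Test examples of class $k$ draw their strength from an arbitrary fixed distribution on $(0,\infty)$.*

Since $\|\boldsymbol\xi\|\to1$ as $d\to\infty$, the angle $\theta$ between an example and its prototype satisfies $\cot\theta\to s$. Small angles are clean examples, and big angles are noisy ones. Unlike Wan et al. (2025), we place signal and noise in a single patch.

Write $G_{kl}=\langle\boldsymbol\mu_k,\boldsymbol\mu_l\rangle$. We take $G_{kl}>0$, so that similar inputs have different labels. This is the counterpart of their obtuse case.

### 1.2. Main Contributions

For a nonempty set $D$ of examples, define its *pressure* $P(D)$ and its *resistance* $R(D)$ as the unique positive solutions of

$$
P=\sum_{i\in D}s_i(1-s_iP)_+,\qquad R=\sum_{i\in D}s_i\min\{1,(s_iR)^{1-q}\}. \tag{1.1}
$$

From now on, $P$ without an argument means $P(S_K)$, the pressure of the newest class. Let $\mathbf G_o=(G_{kl})_{k,l<K}$ and $\boldsymbol\gamma=(G_{kK})_{k<K}$. The angles between classes enter through

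$$
\mathbf b=(\mathbf G_o+\mathbf I)^{-1}\boldsymbol\gamma,\qquad \Gamma=\max_{k<K}b_k. \tag{1.2}
$$

If all pairs of prototypes have cosine $c$, then $\Gamma=c/(2+(K-2)c)$.

**Theorem 1.2** (Informal). *Suppose that class similarities are tree-structured, $d$ is large, the initialization is small, and the last task is trained to convergence. With high probability:*

1. *If every buffer has resistance $\ll\Gamma P$, some old class has test error close to one. A buffer of $M$ examples has resistance at most $\sqrt M$, so every selection rule needs $M\gtrsim\Gamma^2P^2$.*
2. *If $M\gtrsim\Gamma^2P^2$ and each buffer holds $M$ examples from a specified band $\cot\theta\asymp M^{-1/2}$, every old class has test error close to zero.*
3. *A rule that succeeds with $M\asymp\Gamma^2P^2$ must fill a constant fraction of some buffer at $\cot\theta\asymp M^{-1/2}$.*

Three consequences are worth separating.

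- The best angle is set by the buffer size and can be chosen without seeing future data. It need not be the median angle of the dataset.
- The gain over standard rules can be polynomial (Theorem 5.2).
- The failure of clean examples is a nonlinear effect. For a linear classifier on two classes, making the stored examples cleaner never causes the old class to be lost (Proposition 5.3).

To our knowledge, these are the first matching bounds, over all selection rules, on the replay memory of a neural network trained by gradient flow.

## 2. Preliminaries

**Notation.** We write $z_+=\max\{z,0\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Classes $k<K$ are called *old*.

**Neural Network Model.** Let $\sigma(z)=z_+^q$ with $q>2$. Class $k$ has a bank of $m$ filters and the logit

$$
F_k(\mathbf x)=\sum_{r=1}^m\sigma(\langle\mathbf w_{k,r},\mathbf x\rangle).
$$

We also set $F_0=0$, which makes the first task nontrivial. During task $k$, the probabilities $p_0(\mathbf x),\dots,p_k(\mathbf x)$ are the softmax of $F_0,\dots,F_k$. The network predicts the class with the largest logit. The collection of all filters is $\mathbf W$.

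**Training Algorithm.** Bank $k$ is added at the start of task $k$, with independent $N(\mathbf 0,\sigma_0^2\mathbf I)$ filters. The training set of task $k$ is $S_k$ together with a nonempty buffer from each $S_l$, $l<k$. All existing banks follow gradient flow on

$$
L=-\sum_i\log p_{y_i}(\mathbf x_i).
$$

Each task $k<K$ stops when $L$ reaches a fixed $\epsilon\in(0,1/2]$. Task $K$ runs forever.

A *replay plan* specifies the buffers of all tasks. The buffers of the last task are $B_1,\dots,B_{K-1}$. Our results hold for all plans simultaneously. A selection rule may therefore inspect the noise, the weights and the future tasks.

## 3. Main Results

Fix $q$, $\epsilon$, the matrix $\mathbf G$, the training strengths, the test distributions and $\delta\in(0,1/2)$.

**Condition 3.1.** *We assume the following.*

1. *For some $\kappa\in(0,1)$, we have $0<G_{kl}\le1-\kappa$ for $k\ne l$. Also, $G_{kl}\ge\min\{G_{kj},G_{jl}\}$ for all $j,k,l$.*
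2. *The width satisfies $m\ge\log_2(3K/\delta)$.*
3. *The dimension $d$ is sufficiently large in terms of the quantities above. The scale $\sigma_0$ is sufficiently small in terms of these quantities and $d$.*

The first item says that the similarity of two classes is determined by their lowest common ancestor in a tree. It covers any two classes at an acute angle, equiangular classes, and taxonomies of any depth.

Our first theorem identifies the trained network. Let $\phi(z)=(1+z_+^q)^{1/q}$, a convex and continuously differentiable function.

**Theorem 3.2** (Limit of training). *Under Condition 3.1, the following holds with probability at least $1-\delta$ for every replay plan. Every task $k<K$ ends in finite time, and $\mathbf W/\|\mathbf W\|$ converges during task $K$. The limit has exactly one nonzero filter in each bank. Up to a common positive factor, these filters are the unique solution of the convex program*

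$$
\min\ \frac12\sum_{k=1}^K\|\mathbf v_k\|^2\quad\text{subject to}\quad\langle\mathbf v_{y_i},\mathbf x_i\rangle\ge\phi(\langle\mathbf v_l,\mathbf x_i\rangle), \tag{3.1}
$$

*where $i$ ranges over $B_1\cup\dots\cup B_{K-1}\cup S_K$ and $l$ over the classes other than $y_i$.*

Call a class *kept* if the limit superior of its test error during task $K$ is at most $\delta$. Call it *lost* if the limit inferior is at least $1-\delta$. Adapting the terms of Wan et al. (2025), forgetting is *benign* if all old classes are kept and *harmful* if some old class is lost.

Define the constants

$$
c_0=\frac{\kappa}{q2^q},\qquad C_0=\frac{16}{\kappa^3c_0},\qquad\lambda=\frac12\Big(\frac{2C_0}{\kappa^2}\Big)^{q/2},\qquad C_1=\kappa^2\lambda .
$$

They depend only on $q$ and $\kappa$, and we have not optimized them. Let $P_o=\max_{k<K}P(B_k)$.

**Theorem 3.3** (Arbitrary buffers). *Under Condition 3.1, on the event of Theorem 3.2:*

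1. *If $\max_{k<K}R(B_k)<\kappa\Gamma P/2$, forgetting is harmful.*
2. *If $\min_{k<K}R(B_k)\ge C_0\max\{\Gamma P,P_o\}$, forgetting is benign. When $K=2$, the term $P_o$ can be omitted.*
3. *If $P_o\le\kappa^2P$, the new class is kept.*

The term $P_o$ accounts for the pressure that the buffers themselves put on other classes.

We say that a buffer of size $M$ is *mid-angle* if all its strengths lie in $[\lambda/\sqrt M,\,2\lambda/\sqrt M]$.

**Theorem 3.4** (Optimal replay). *Under Condition 3.1, on the event of Theorem 3.2:*

1. *If every buffer has at most $M$ examples and $\sqrt M<\kappa\Gamma P/2$, forgetting is harmful.*
2. *If every buffer is mid-angle of size $M$ and $\sqrt M\ge C_1\Gamma P$, forgetting is benign. If also $\sqrt M\le C_1P$, the new class is kept too.*
3. *For each $A>0$ there is $c=c(q,\kappa,A)>0$ with the following property. Suppose every buffer has at most $M\le A\Gamma^2P^2$ examples and forgetting is not harmful. Then some buffer contains at least $cM$ examples with $c\le s\sqrt M\le1/c$.*

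We always have $0<\Gamma<1/2$ (Lemma B.2), so the two bounds on $\sqrt M$ in item 2 are compatible.

## 4. Proof Roadmap

We first reduce training to (3.1) and then study the optimality conditions of that program. Complete proofs are in Appendices B–E.

### 4.1. Proof Sketch for the Training Dynamics

Give bank $k$ the clock

$$
\tau_k(t)=\int_0^t\sum_{i:\,y_i=k}(1-p_k(\mathbf x_i))\,dt',
$$

where time starts when the bank is added and the sum runs over the current training set. Tree structure ensures that a filter which has grown large stays active on every example of its own class. In this clock the filter grows superlinearly, so the clock must stay bounded.

**Lemma 4.1.** *Suppose the training noise vectors are sufficiently close to orthonormal. There are constants $H,C$, independent of $\sigma_0$, with the following property. Let $\mathbf w$ be a filter of bank $k$ with initial value $\mathbf w_0\ne\mathbf 0$, and suppose $\|\mathbf w(t_0)\|\ge H\|\mathbf w_0\|$. Then at all later times $t$, including later tasks:*

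1. *$\tau_k(t)-\tau_k(t_0)\le C\|\mathbf w(t_0)\|^{2-q}$.*
2. *Every filter $\widetilde{\mathbf w}$ of bank $k$ with $\|\widetilde{\mathbf w}(t_0)\|\le\|\mathbf w(t_0)\|/H$ satisfies $\|\widetilde{\mathbf w}(t)\|\le2\|\widetilde{\mathbf w}(t_0)\|$.*

From small initialization, one filter of each new bank gets far ahead of the others. Lemma 4.1 then keeps the others small forever and forces the loss to decrease to zero. With one filter per class, the margin constraints are convex, which gives Theorem 3.2.

### 4.2. Proof Sketch for Replay Selection

As $d\to\infty$, the noise vectors become orthonormal. We call (3.1) with exactly orthonormal noise the *ideal program*. Put $D_k=B_k$ for $k<K$ and $D_K=S_K$. Its solution has the signal-noise decomposition

$$
\mathbf v_k=\sum_{i\in D_k}\rho_i\mathbf x_i-\sum_{i\notin D_k}\pi_{ik}\mathbf x_i,\qquad\rho_i,\pi_{ik}\ge0. \tag{4.1}
$$

For $l\ne k$, define

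$$
a_k=\langle\mathbf v_k,\boldsymbol\mu_k\rangle,\quad e_{lk}=\langle\mathbf v_l,\boldsymbol\mu_k\rangle,\quad\bar e_k=\max_{l\ne k}e_{lk},\quad g_k=\sum_{i\in D_k}s_i\rho_i .
$$

Class $k$ is kept if $a_k>\bar e_k$ and lost if $a_k<\bar e_k$ (Lemma C.2).

The mechanism is visible at the tie $a_k=\bar e_k=a$. A stored example must then be fitted through its noise, which takes $\rho\asymp\min\{1,(sa)^{1-q}\}$. The example repairs the signal by the amount $s\rho$.

A noisy example repairs little because $s$ is small. A clean example sits where the activation is steep, so a tiny noise coefficient fits it, and it repairs only about $s^{2-q}a^{1-q}$. For $q>2$, the repair peaks in between, at $sa\asymp1$.

**Lemma 4.2.** *The solution of the ideal program satisfies, for every $k$:*

1. *$0<\kappa g_k\le a_k\le g_k$, and $e_{kl}\le(1-\kappa)a_k$ for $l\ne k$.*
2. *$g_k\ge P(D_k)$ and $a_k\le(\bar e_k)_++P(D_k)$.*
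3. *If $\bar e_k\le a_k$, then $a_k\le R(D_k)$.*
4. *If $\bar e_k\ge a_k$, then $a_k\ge c_0R(D_k)$.*

It remains to control the response of the new filter to the old prototypes, while all buffers push on that filter at once. A maximum principle compares this response with $g_K\mathbf b$, and loses no factor of $K$.

## 5. Comparison of Sampling Methods

We first vary the angle while holding the buffer size fixed.

**Corollary 5.1.** *In Theorem 3.3, let every buffer consist of $M$ examples of strength $s$.*

1. *Forgetting is harmful if $s<\kappa\Gamma P/(2M)$.*
2. *Forgetting is benign if $s^2\ge C_0^q/M$ and $s^{q-2}\le M(C_0\Gamma P)^{-q}$.*
3. *Forgetting is harmful if $s^{q-2}>M(\kappa\Gamma P/2)^{-q}$.*

Next we compare the five methods tested by Wan et al. (2025), applied here to the inputs. Small-angle and big-angle sampling keep the $M$ strongest and the $M$ weakest examples of each class. Random sampling keeps a uniform subset. Herding repeatedly adds the unused example that brings the buffer mean closest to the class mean.

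**Theorem 5.2.** *Fix $0<\omega<q-2$ and $f\in(0,1]$. Let each class have $n$ examples of strengths $(i/n)^{1/\omega}$, $1\le i\le n$, and $\lceil fn\rceil$ outliers of strength $1/n$. There is $\Gamma_0(q,\kappa,\omega)>0$ such that the following holds for every fixed $\mathbf G$ with $\Gamma\le\Gamma_0$. Let $n\to\infty$, with Condition 3.1 holding for each $n$. With probability at least $1-\delta-o(1)$:*

1. *Mid-angle buffers of size $\Theta(n^{2/(2+\omega)})$ exist and keep all $K$ classes.*
2. *Each of the other four methods causes harmful forgetting if its buffer size is $o(n)$.*

For example, take $q=4$ and uniformly spaced strengths. Mid-angle sampling then needs $\Theta(n^{2/3})$ examples per class, while the other methods fail at every sublinear size.

For equiangular classes, $\Gamma\le\min\{c/2,1/K\}$. The assumption on $\Gamma$ thus holds when the overlap is small or the classes are many. The mid-angle band lies at strength quantile $f/(1+f)+o(1)$, which is the median only when $f=1$.

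Finally, we compare with a linear model.

**Proposition 5.3.** *Take two classes and orthonormal noise. Let $\mathbf w$ be the minimum-norm vector with $\langle\mathbf w,\mathbf x\rangle\ge1$ on $B_1$ and $\langle\mathbf w,\mathbf x\rangle\le-1$ on $S_2$. Put $a=\langle\mathbf w,\boldsymbol\mu_1\rangle$.*

1. *There is a threshold, independent of $B_1$, such that $a>0$ exactly when $\sum_{i\in B_1}s_i$ exceeds it.*
2. *Over all choices of $M$ strengths, $a$ has a maximum $a_*>0$. It is attained exactly when every strength equals $1/(2a_*)$.*

An intermediate angle thus gives the best margin even for a linear classifier. In the ReLU$^q$ network, it also decides whether the old class survives.

## 6. Conclusion and Future Work

We determined, up to constants, how many examples a polynomial ReLU network must replay in a signal-noise model and at which angle to choose them. The angles between classes set the required memory through $\Gamma$. The angle of a stored example sets how much it contributes.

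The analysis has several limits. It assumes one new class per task, tree-structured similarities and convergence on the last task. We do not quantify the required dimension, initialization scale or training time. The model also has no within-class variation along other prototypes, and such variation could change the outcome for very clean examples. Removing these restrictions and finding the sharp constant remain open.

## References

Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*, 2023.

Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.

*Data selection for continual learning: A theoretical analysis of sample scoring under task similarity.* arXiv:2612.21719, 2026.

Ding, M., Xu, J., and Ji, K. Provable effects of data replay in continual learning: A feature learning perspective. arXiv:2602.02767, 2026.

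Evron, I., et al. Continual learning in linear classification on separable data. *ICML*, 2023.

Freund, Y. and Schapire, R. Large margin classification using the perceptron algorithm. *Machine Learning*, 37, 1999.

Hacohen, G. and Tuytelaars, T. Forgetting order of continual learning: Examples that are learned first are forgotten last. arXiv:2406.09935, 2024.

Kolossov, G., Montanari, A., and Tandon, P. Towards a statistical theory of data selection under weak supervision. *ICLR*, 2024.

Kumar, A. and Haupt, J. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121, 2024.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

Martínez, S., Michon, G., and San Martín, J. Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM J. Matrix Anal. Appl.*, 15, 1994.

McCloskey, M. and Cohen, N. Catastrophic interference in connectionist networks. *Psychology of Learning and Motivation*, 24, 1989.

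Nabben, R. and Varga, R. A linear algebra proof that the inverse of a strictly ultrametric matrix is a strictly diagonally dominant Stieltjes matrix. *SIAM J. Matrix Anal. Appl.*, 15, 1994.

Rebuffi, S.-A., Kolesnikov, A., Sperl, G., and Lampert, C. iCaRL: Incremental classifier and representation learning. *CVPR*, 2017.

Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.

Schliserman, M., Buzaglo, G., Evron, I., and Soudry, D. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.

Sorscher, B., Geirhos, R., Shekhar, S., Ganguli, S., and Morcos, A. Beyond neural scaling laws: Beating power law scaling via data pruning. *NeurIPS*, 2022.

Wan, H., Ren, S., Huang, W., Zhang, M., Deng, X., Bao, Y., and Nie, L. Understanding the forgetting of (replay-based) continual learning via feature learning: Angle matters. *ICML*, 2025.

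Xia, X., et al. Moderate coreset: A universal method of data selection for real-world data-efficient deep learning. *ICLR*, 2023.

# A. Related Work

## A.1. Feature Learning Theory

Our signal-noise decomposition follows Cao et al. (2022). The dominance of a few filters under polynomial activations appears in Allen-Zhu & Li (2023) and in Lemma 4.5 of Wan et al. (2025). Rescaling a homogeneous flow near small initialization is used by Kumar & Haupt (2024). Orthogonal coordinates serve as slack variables in Freund & Schapire (1999). Sagawa et al. (2020) show that a minimum-norm learner may memorize a small group through its noise.

## A.2. Theoretical Analysis of CL and Data Selection

The closest work is Wan et al. (2025), from which we take the activation, the competition between old and new filters, and the question of mid-angle sampling. Ding et al. (2026) also study replay through feature learning. Evron et al. (2023) and Schliserman et al. (2026) describe CL by projections onto margin sets, for linear and homogeneous models respectively. Sample scores under task similarity are studied in arXiv:2612.21719.

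Outside CL, Sorscher et al. (2022) use replica calculations for the perceptron to show that the best difficulty depends on the amount of data. Kolossov et al. (2024) give rigorous asymptotics for data selection. Our results concern a nonlinear network trained on a sequence of tasks, and our lower bound covers all subsets of the data.

# B. Preliminary Lemmas

Each equation in (1.1) has the form $z=\Phi(z)$, with $\Phi$ continuous, nonincreasing and positive near zero. If $z_*$ is its solution, then for $z>0$,

$$
z\le\Phi(z)\iff z\le z_*,\qquad z\ge\Phi(z)\iff z\ge z_*. \tag{B.1}
$$

**Lemma B.1** (Martínez et al., 1994; Nabben & Varga, 1994). *Let $\mathbf A$ be symmetric with positive entries. Suppose $A_{kl}\ge\min\{A_{kj},A_{jl}\}$ for all $j,k,l$, and $A_{kk}>A_{kl}$ for $l\ne k$. Then $\mathbf A$ is positive definite, and $\mathbf A^{-1}$ has nonpositive off-diagonal entries and positive row sums.*

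**Lemma B.2.** *If the largest coordinate of $\mathbf G_o\mathbf z$ is positive and is attained at $k$, then $z_k>0$. Moreover, $\mathbf b\ge0$ and $0<\Gamma<1/2$.*

*Proof.* Put $\mathbf h=\mathbf G_o\mathbf z$. Lemma B.1 gives

$$
z_k=\sum_l(\mathbf G_o^{-1})_{kl}h_l\ge h_k\sum_l(\mathbf G_o^{-1})_{kl}>0.
$$

Next let $\boldsymbol\Theta=(\mathbf G+\mathbf I)^{-1}$. The last column of $(\mathbf G+\mathbf I)\boldsymbol\Theta=\mathbf I$ gives $b_k=-\Theta_{kK}/\Theta_{KK}$, which is nonnegative by Lemma B.1. Row $k$ of $(\mathbf G_o+\mathbf I)\mathbf b=\boldsymbol\gamma$ then gives $2b_k\le\gamma_k<1$. Finally, $\mathbf b\ne\mathbf 0$ because $\boldsymbol\gamma\ne\mathbf 0$. $\square$

**Lemma B.3.** *Let $\mathbf z=g\boldsymbol\mu_k-\sum_{j\ne k}\beta_j\boldsymbol\mu_j$ with $g,\beta_j\ge0$, and put $h_j=\langle\mathbf z,\boldsymbol\mu_j\rangle$. If $h_l\ge-\Delta$ for some $l\ne k$ and $\Delta\ge0$, then*

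$$
h_k\ge h_l+\kappa g-\Delta/G_{kl}.
$$

*Proof.* Let $J=\{j\ne k:G_{jk}>G_{jl}\}$. For $j\in J$, the tree inequality forces $G_{jl}\ge G_{kl}$. Hence $h_l\le G_{kl}(g-\sum_J\beta_j)$, so $\sum_J\beta_j\le g+\Delta/G_{kl}$. Therefore

$$
\begin{aligned}
h_k-h_l&=g(1-G_{kl})+\sum_{j\ne k}\beta_j(G_{jl}-G_{jk})\\
&\ge g(1-G_{kl})-(1-\kappa-G_{kl})(g+\Delta/G_{kl})\ \ge\ \kappa g-\Delta/G_{kl}.\qquad\square
\end{aligned}
$$

**Lemma B.4** (Lyu & Li, 2020, Theorem 4.4 and its multi-class extension). *Let the logits be continuously differentiable and positively homogeneous of a common positive degree in $\mathbf W$. Suppose gradient flow on the summed cross-entropy loss reaches a value below $\log2$. Then $\|\mathbf W\|\to\infty$. Every limit point of $\mathbf W/\|\mathbf W\|$ is a positive multiple of a KKT point of*

$$
\min\tfrac12\|\mathbf W\|^2\quad\text{subject to}\quad F_{y_i}(\mathbf x_i)-F_l(\mathbf x_i)\ge1\quad\text{for all }i\text{ and }l\ne y_i.
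$$

# C. Learning of the Task Sequence

For any fixed $\zeta>0$ and large $d$, with probability at least $1-\delta/3$, all training examples satisfy

$$
|\langle\boldsymbol\xi_i,\boldsymbol\xi_j\rangle-\mathbb 1(i=j)|\le\zeta. \tag{C.1}
$$

We work on this event, with $\zeta$ small in terms of the fixed quantities. Gradient flow has no finite-time blow-up, because $\int\|\dot{\mathbf W}\|^2dt$ over a task is at most its initial loss.

## C.1. Behavior of a Single Filter

*Proof of Lemma 4.1.* Here constants may depend on $q$, $\mathbf G$ and the training strengths, but not on $\zeta$, $d$, $\sigma_0$ or time. A filter of bank $k$ obeys

$$
\dot{\mathbf w}=\sum_{y_i=k}(1-p_k(\mathbf x_i))\sigma'(\langle\mathbf w,\mathbf x_i\rangle)\mathbf x_i-\sum_{y_i\ne k}p_k(\mathbf x_i)\sigma'(\langle\mathbf w,\mathbf x_i\rangle)\mathbf x_i. \tag{C.2}
$$

Thus $\mathbf w=\mathbf w_0+\sum_{y_i=k}\alpha_i\mathbf x_i-\sum_{y_i\ne k}\alpha_i\mathbf x_i$, where each $\alpha_i$ is nondecreasing and starts at zero. Let $u=\sum_{y_i=k}\alpha_i$.

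The second term of (C.2) cannot increase $\|\mathbf w\|$. Hence $\frac d{dt}\|\mathbf w\|\le C\dot u$ and $\|\mathbf w\|\le\|\mathbf w_0\|+Cu$. Projecting with $\boldsymbol\Pi$ and using (C.1) gives

$$
\sum_i\alpha_i\le C\|\mathbf w-\mathbf w_0\|\le C'(\|\mathbf w_0\|+u). \tag{C.3}
$$

Put $h_l=\langle\mathbf w-\mathbf w_0,\boldsymbol\mu_l\rangle$ and $g=\sum_{y_i=k}s_i\alpha_i$, so that $g\ge cu$. By (C.1) and (C.3),

$$
\langle\mathbf w,\mathbf x_i\rangle=s_ih_{y_i}\pm\alpha_i+O(\|\mathbf w_0\|+\zeta u), \tag{C.4}
$$

with the plus sign exactly when $y_i=k$.

We claim that $Z=h_k-\kappa g/2$ always satisfies $Z\ge-C\|\mathbf w_0\|$. At any time, one of two cases holds.

- No current example of another class activates $\mathbf w$. Then $\dot Z=(1-\kappa/2)\dot g\ge0$.
- An example of class $l\ne k$ activates $\mathbf w$. Then (C.4) gives $h_l\ge-C(\|\mathbf w_0\|+\zeta u)$. Lemma B.3 gives $h_k\ge\kappa g-C'(\|\mathbf w_0\|+\zeta u)$, so $Z\ge-C'\|\mathbf w_0\|$ for small $\zeta$.

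So $Z$ starts at zero and cannot decrease while it is below $-C'\|\mathbf w_0\|$. This proves the claim. By (C.4), for small $\zeta$ every example of class $k$ satisfies

$$
\langle\mathbf w,\mathbf x_i\rangle\ge cu-C\|\mathbf w_0\|.
$$

For large $H$, the hypothesis gives $u(t_0)\ge c\|\mathbf w(t_0)\|\ge cH\|\mathbf w_0\|$. Since $u$ is nondecreasing, $\langle\mathbf w,\mathbf x_i\rangle\ge c'u$ for all examples of class $k$ and all $t\ge t_0$. Hence $\dot u\ge c\,\dot\tau_ku^{q-1}$. Integrating, with $q>2$, gives $\tau_k(t)-\tau_k(t_0)\le Cu(t_0)^{2-q}$ and proves item 1.

Every filter of the bank satisfies $\frac d{dt}\|\widetilde{\mathbf w}\|\le C\dot\tau_k\|\widetilde{\mathbf w}\|^{q-1}$. By item 1,

$$
\|\widetilde{\mathbf w}(t)\|^{2-q}\ge\|\widetilde{\mathbf w}(t_0)\|^{2-q}-C\|\mathbf w(t_0)\|^{2-q}.
$$

Enlarging $H$ proves item 2. $\square$

## C.2. Emergence of One Filter per Class

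Write the initial filters as $\sigma_0\mathbf z_{k,r}$, with $\mathbf z_{k,r}$ standard Gaussian.

**Lemma C.1.** *With probability at least $1-K2^{-m}$ over the $\mathbf z_{k,r}$, the following holds for every plan and every $k$ as $\sigma_0\to0$. Constants may depend on the data and the $\mathbf z_{k,r}$.*

1. *Task $k$ reaches loss $\epsilon$ in finite time. At that time, $\|\mathbf W\|^2=O(\log(1/\sigma_0))$.*
2. *From then on, $\tau_k$ increases by $O(1)$ in total.*
3. *All but one filter of bank $k$ have norm $O(\sigma_0)$ forever.*

*Proof.* **The limiting flow.** Let $V(\mathbf z)=\frac k{k+1}\sum_{i\in S_k}\sigma(\langle\mathbf z,\mathbf x_i\rangle)$, and consider $\dot{\mathbf z}=\nabla V(\mathbf z)$. Points with $V=0$ are stationary.

If $V>0$, Euler's identity gives $\|\nabla V\|\ge qV/\|\mathbf z\|$, so $V/\|\mathbf z\|^q$ is nondecreasing. Then $\frac d{dt}\|\mathbf z\|^2=2qV\ge c\|\mathbf z\|^q$, and the solution blows up at a finite time $T(\mathbf z)$.

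Homogeneity gives $T(\mathbf z)=\|\mathbf z\|^{2-q}T(\mathbf z/\|\mathbf z\|)$. The norm of a Gaussian vector has a density and is independent of its direction. The finite times $T(\mathbf z_{k,r})$ are therefore almost surely distinct. Each time is finite with probability at least $1/2$.

So with probability at least $1-K2^{-m}$, every bank has a unique filter that blows up first. Choose $T_1$ shortly before that blow-up. At time $T_1$, the norm of this filter exceeds $2H$ times its initial norm and $2H$ times the norm of every other filter of the bank.

We now use induction on $k$, and measure time from the start of task $k$. Fix $r_0>0$ so small that $F_k\le1/4$ on all training examples whenever all filters of bank $k$ have norm at most $r_0$. Let $t_*$ be the first time one of them reaches norm $r_0$. Before $t_*$ we have $p_k<0.6$. Thus $L>1/2$ and $\dot\tau_k\ge0.4$ during this period.

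**The old banks grow slowly.** For an example with label $y$, let $E(\mathbf x)=F_y-\sum_lp_lF_l$. For any $U\ge1$, the inequality $p\log(1/p)\le p\log U+1/U$ gives

$$
E(\mathbf x)=\sum_{l\ne y}p_l\log\frac{p_y}{p_l}\le(1-p_y)\log U+K/U. \tag{C.5}
$$

By homogeneity, $\frac d{dt}\frac12\|\mathbf W\|^2=q\sum_iE(\mathbf x_i)$. Before $t_*$, the same computation for the banks $l<k$ gives

$$
\frac d{dt}\frac12\|\mathbf W_{<k}\|^2\le q\sum_{y_i<k}\Big(E(\mathbf x_i)+\frac{1-p_{y_i}(\mathbf x_i)}4\Big).
$$

By induction, the clocks of these banks increase by $O(1)$. Taking $U=\sigma_0^{-q}$ yields

$$
\|\mathbf W_{<k}(t)\|^2=O(\log(1/\sigma_0))\qquad\text{for }t\le\min\{t_*,\sigma_0^{-q}\}. \tag{C.6}
$$

**The new bank follows the limiting flow.** Divide the filters of bank $k$ by $\sigma_0$, and use the time $\bar t=\sigma_0^{q-2}t$. Equation (C.2) keeps its form. Consider $\bar t\le T_1$, and stop if a rescaled filter leaves a fixed ball that contains the limiting trajectories in its interior. For small $\sigma_0$, this interval lies in the range of (C.6).

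We check that the coefficients of (C.2) converge in $L^1(d\bar t)$. For an old example, $p_k\le1-p_{y_i}$, so $\int p_k\,d\bar t=O(\sigma_0^{q-2})$.

For a new example $\mathbf x_i$, fix $\eta\in(0,1)$. For small $\sigma_0$ we have $F_k(\mathbf x_i)<\eta$. Suppose some old logit exceeds $\eta$ on $\mathbf x_i$. The largest logit then belongs to an old class $l$, and $p_l\ge1/(K+1)$. Some filter of bank $l$ has activation at least $\eta/m$, so its coefficient satisfies $\dot\alpha_i\ge c(\eta)>0$.

By (C.3) and (C.6), this situation lasts for total time $O_\eta(\sqrt{\log(1/\sigma_0)})$, which is $o(1)$ in rescaled time. At all other times, $p_k(\mathbf x_i)=1/(k+1)+O(\eta)$. Since $\eta$ is arbitrary, $1-p_k(\mathbf x_i)\to k/(k+1)$ in $L^1$.

Grönwall's inequality now gives uniform convergence to the limiting flow. In particular, no filter leaves the ball before $T_1$.

**Conclusion.** Lemma 4.1 applies at time $T_1\sigma_0^{2-q}$ and proves item 3. It also bounds the remaining increase of $\tau_k$ by $O(\sigma_0^{2-q})$. Hence $t_*=O(\sigma_0^{2-q})$, and (C.6) holds up to $t_*$.

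Applying Lemma 4.1 again at $t_*$ shows that $\tau_k$ increases by $O(1)$ after $t_*$. This proves item 2. Since

$$
\sum_{l\le k}\dot\tau_l=\sum_i(1-p_{y_i}(\mathbf x_i))\ge1-e^{-L},
$$

the loss reaches $\epsilon$ within a further time $O(1)$. By (C.5) with $U=1$, the quantity $\|\mathbf W\|^2$ grows by $O(1)$ during that time. This proves item 1. $\square$

## C.3. The Limit and Its Test Error

*Proof of Theorem 3.2.* There are finitely many plans. For small $\sigma_0$, with probability at least $1-\delta$, event (C.1) therefore holds together with the conclusions of Lemma C.1 for all plans.

The loss of task $K$ falls below $\log2$, so Lemma B.4 applies. All but one filter of each bank are bounded and vanish in every limit direction. After scaling, the remaining filters $\mathbf v_k$ form a KKT point for the constraints

$$
\sigma(\langle\mathbf v_{y_i},\mathbf x_i\rangle)-\sigma(\langle\mathbf v_l,\mathbf x_i\rangle)\ge1,\qquad l\in\{0,\dots,K\}\setminus\{y_i\},\quad\mathbf v_0=\mathbf 0 .
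$$

Each constraint is equivalent to $\langle\mathbf v_{y_i},\mathbf x_i\rangle\ge\phi(\langle\mathbf v_l,\mathbf x_i\rangle)$. Since $\phi'(z)=(z_+/\phi(z))^{q-1}$, the gradients of the two forms are positive multiples of each other when the constraint is tight.

Thus $(\mathbf v_k)$ is a KKT point of a strongly convex program, and so is its unique minimizer. The constraints with $l=0$ are redundant because $\phi\ge1$. The same bound shows that each $\mathbf v_k$ is nonzero. All limit directions therefore coincide. $\square$

**Lemma C.2.** *On the event of Theorem 3.2, class $k$ is kept if the ideal program has $a_k>\bar e_k$, and lost if it has $a_k<\bar e_k$.*

*Proof.* By (C.1), there is a linear map within $o(1)$ of the identity, as $\zeta\to0$, that fixes the prototypes and makes the training noise orthonormal. Changing variables by its inverse transpose turns the constraints of (3.1) into those of the ideal program. It changes the objective by a factor $1+o(1)$. By strong convexity, the inner products $\langle\mathbf v_l,\boldsymbol\mu_k\rangle$ converge to their ideal values, and the norms $\|\mathbf v_l\|$ stay bounded.

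For a test example, $\langle\mathbf v_l,\mathbf x\rangle$ equals $s\langle\mathbf v_l,\boldsymbol\mu_k\rangle$ plus a centered Gaussian of variance $O(1/d)$. Also $a_k>0$ by Lemma 4.2. So a strict inequality between $a_k$ and $\bar e_k$ gives the same strict inequality between the limiting logits, with probability tending to one as $d\to\infty$.

Convergence in direction transfers this to all large training times. There are finitely many plans, so one choice of $\zeta$ and one lower bound on $d$ serve all of them. $\square$

# D. Forgetting

In Sections D.1 and D.2 we work with the ideal program.

## D.1. Signal-noise Decomposition Analysis

The point $\mathbf v_k=2\sum_{i\in D_k}\boldsymbol\xi_i$ is strictly feasible, so Lagrange multipliers $\nu_{il}\ge0$ exist. Stationarity gives (4.1), with

$$
\rho_i=\sum_{l\ne y_i}\nu_{il},\qquad\pi_{il}=\nu_{il}\,\phi'(\langle\mathbf v_l,\mathbf x_i\rangle)\le\rho_i .
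$$

For $i\in D_k$ and $l\ne k$, orthonormality gives

$$
X_i:=\langle\mathbf v_k,\mathbf x_i\rangle=s_ia_k+\rho_i\ge1,\qquad z_{il}:=\langle\mathbf v_l,\mathbf x_i\rangle=s_ie_{lk}-\pi_{il}. \tag{D.1}
$$

Let $\beta_{lk}=\sum_{i\in D_k}s_i\pi_{il}$. The signal part of $\mathbf v_l$ is $g_l\boldsymbol\mu_l-\sum_{k\ne l}\beta_{lk}\boldsymbol\mu_k$. Since $\pi_{il}>0$ requires $z_{il}>0$,

$$
0\le\beta_{lk}\le g_k,\qquad\beta_{lk}>0\ \Longrightarrow\ e_{lk}>0. \tag{D.2}
$$

*Proof of Lemma 4.2.* **Item 1.** The entries of $\mathbf G$ are positive, so $a_k\le g_k$. Whenever $e_{kl}\ge0$, Lemma B.3 gives $a_k\ge e_{kl}+\kappa g_k$.

Such an $l$ exists. This follows from (D.2) if some $\beta_{kl}>0$, and from $e_{kl}=G_{kl}g_k$ otherwise. Hence $a_k\ge\kappa g_k$. Every nonnegative $e_{kl}$ is at most $a_k-\kappa g_k\le(1-\kappa)a_k$, and the bound is trivial for negative $e_{kl}$. If $g_k=0$, then $X_i=0$ on $D_k$, contradicting (D.1).

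**Item 2.** By (D.1), $\rho_i\ge(1-s_ia_k)_+\ge(1-s_ig_k)_+$. Multiply by $s_i$, sum, and use (B.1) to get $g_k\ge P(D_k)$.

If $\rho_i>0$, some constraint of example $i$ is tight, so $X_i\le\phi(s_i\bar e_k)$. In all cases,

$$
\rho_i\le\big(\phi(s_i\bar e_k)-s_ia_k\big)_+. \tag{D.3}
$$

Let $\Delta=a_k-(\bar e_k)_+$, and assume $\Delta>0$. Since $\phi(z)\le1+z_+$, we get $\Delta\le g_k\le\sum_is_i(1-s_i\Delta)_+$. By (B.1), $\Delta\le P(D_k)$.

**Item 3.** For $z>0$ we have $\phi(z)-z\le\min\{1,z^{1-q}\}$, because $1=\phi^q-z^q\ge qz^{q-1}(\phi-z)$. If $\bar e_k\le a_k$, then (D.3) gives

$$
a_k\le g_k\le\sum_is_i\min\{1,(s_ia_k)^{1-q}\}.
$$

Now apply (B.1).

**Item 4.** Choose $l$ with $e_{lk}\ge a_k$. Then $z_{il}\ge X_i-2\rho_i$, so feasibility gives

$$
1\le X_i^q-(z_{il})_+^q\le2q\rho_iX_i^{q-1}.
$$

If $\rho_i\le1$, then $X_i\le2\max\{1,s_ia_k\}$, and hence $\rho_i\ge(q2^q)^{-1}\min\{1,(s_ia_k)^{1-q}\}$. The same bound is trivial if $\rho_i>1$. By item 1,

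$$
a_k\ge c_0\sum_is_i\min\{1,(s_ia_k)^{1-q}\}.
$$

If $a_k\le R(D_k)$, the sum is at least $R(D_k)$. Otherwise the claim is immediate. $\square$

## D.2. Harmful and Benign Forgetting

*Proof of Theorem 3.3.* By Lemma C.2, it suffices to compare $a_k$ with $\bar e_k$. For $k<K$, write $e_k=e_{Kk}$ and $\beta_k=\beta_{Kk}$. Put $g=g_K$ and $a_o=\max_{k<K}a_k$. We have $\mathbf e=g\boldsymbol\gamma-\mathbf G_o\boldsymbol\beta$ and $\mathbf b=\boldsymbol\gamma-\mathbf G_o\mathbf b$. Therefore

$$
\mathbf e-g\mathbf b=\mathbf G_o(g\mathbf b-\boldsymbol\beta). \tag{D.4}
$$

**Item 1.** Suppose $\bar e_k\le a_k$ for all old classes, and let $R_*=\max_{k<K}R(B_k)$. Lemma 4.2 and (D.2) give $e_k\le R_*$ and $\beta_k\le R_*/\kappa$.

Suppose $g\mathbf b-\mathbf e$ has a positive maximum at $k$. Lemma B.2 and (D.4) give $\beta_k>gb_k\ge0$. Then $e_k>0$ by (D.2), so this maximum is at most $gb_k\le R_*/\kappa$.

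In every case, $gb_j\le e_j+R_*/\kappa\le2R_*/\kappa$ for all $j<K$. Since $g\ge P$, we get $R_*\ge\kappa\Gamma P/2$. This contradicts the hypothesis, so some old class is lost.

**Item 2.** Suppose $\bar e_j\ge a_j$ for some old class $j$. Set $\Lambda=c_0\min_{k<K}R(B_k)$ and $\eta=\kappa/16$. Lemma 4.2(4) and the hypothesis give

$$
a_o\ge\Lambda,\qquad P_o\le\eta\Lambda,\qquad\Gamma P/\kappa^2\le\eta\Lambda.
$$

*Step 1: the new filter responds strongly to some old class.* Let $e_*=\max_{k<K}e_k$. By Lemma 4.2(1), each old filter has response at most $(1-\kappa)a_o$ on every other prototype. Lemma 4.2(2), applied to a class attaining $a_o$, gives

$$
a_o\le\max\{(1-\kappa)a_o,e_*\}+P_o.
$$

Since $P_o<\kappa a_o$, this forces $e_*\ge a_o-P_o\ge(1-\eta)a_o$.

It follows that $\bar e_K\le(1-\kappa)a_o\le e_*\le(1-\kappa)a_K$. Lemma 4.2 then gives $\kappa a_K\le P$ and $g\le P/\kappa^2$. Thus $g\Gamma\le\eta\Lambda$.

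*Step 2: a class with a strong response pushes back weakly.* The vector $\mathbf e-g\mathbf b$ has maximum at least $e_*-g\Gamma>0$. Let $k$ attain it. Lemma B.2 and (D.4) give

$$
\beta_k<gb_k\le\eta\Lambda,\qquad e_k\ge e_*-g\Gamma\ge(1-2\eta)a_o. \tag{D.5}
$$

Either $a_k>\bar e_k\ge e_k$, or $a_k\ge\Lambda$ by Lemma 4.2(4). In both cases, $g_k\ge a_k\ge\Lambda/2$.

*Step 3: that class must push back strongly.* First consider $i\in B_k$ with $X_i\le2$. Then $\rho_i\le2$ and $s_i\le4/\Lambda$, so $s_iP(B_k)\le1/4$. These examples contribute at most

$$
4\sum_{i\in B_k}s_i(1-s_iP(B_k))_+=4P(B_k)\le\Lambda/4
$$

to $g_k$. The examples with $X_i>2$ therefore contribute at least $\Lambda/4$.

Take such an example with $\rho_i>0$, and put $z=(X_i^q-1)^{1/q}$. Then $z\ge\frac34X_i\ge\frac34\rho_i$ and $\phi'(z)\ge\frac34$. Feasibility gives $z_{il}\le z$ for all $l\ne k$, with equality if $\nu_{il}>0$. There are two cases.

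- Only $\nu_{iK}$ is positive. Then $\pi_{iK}\ge\frac34\rho_i$.
- Some old class $l$ has $\nu_{il}>0$. Then $z\le s_ie_{lk}\le s_i(1-\kappa)a_o$. By (D.5),
$$
\pi_{iK}\ge s_ie_k-z\ge(\kappa-2\eta)s_ia_o\ge\frac\kappa2z\ge\frac{3\kappa}8\rho_i.
$$

Summing gives $\beta_k\ge3\kappa\Lambda/32>\eta\Lambda$, contradicting (D.5). So all old classes are kept.

When $K=2$, we have $\Gamma=G_{12}/2$. If $e_1\ge a_1$, then $\bar e_2\le a_1\le e_1\le(1-\kappa)a_2$, so again $g\le P/\kappa^2$. Hence

$$
c_0R(B_1)\le a_1\le e_1\le G_{12}\,g\le2\Gamma P/\kappa^2,
$$

which contradicts $R(B_1)\ge C_0\Gamma P$.

**Item 3.** Suppose $\bar e_K\ge a_K$. Then $a_K\le(1-\kappa)a_o$, so every competing response on an old prototype is at most $(1-\kappa)a_o$. Lemma 4.2(2) gives $\kappa a_o\le P_o$. Hence $\kappa P\le a_K<a_o\le P_o/\kappa$, contradicting $P_o\le\kappa^2P$. $\square$

## D.3. The Optimal Buffer

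*Proof of Theorem 3.4.* Let $\psi(z)=\min\{z,z^{2-q}\}$, so that $\psi\le1$. Multiplying (1.1) by $R$ gives

$$
R(B)^2=\sum_{i\in B}\psi(s_iR(B))\le|B|. \tag{D.6}
$$

Item 1 now follows from Theorem 3.3(1).

For item 2, let $B$ be mid-angle. Some term in the equation for $P(B)$ is positive, so $P(B)<\sqrt M/\lambda=\kappa^2\sqrt M/C_1$. Put

$$
r=(2\lambda)^{2/q-1}\sqrt M=C_0\sqrt M/C_1.
$$

Every example has $s_ir\ge C_0/\kappa^2\ge1$. Hence

$$
\sum_{i\in B}s_i\min\{1,(s_ir)^{1-q}\}\ge M(2\lambda/\sqrt M)^{2-q}r^{1-q}=r.
$$

By (B.1), $R(B)\ge r$. Items 2 and 3 of Theorem 3.3 now apply.

For item 3, Theorem 3.3(1) and (D.6) give a buffer with $\eta\sqrt M\le R(B)\le\sqrt M$, where $\eta=\kappa/(2\sqrt A)$. By (D.6), at least $\eta^2M/2$ of its examples have $\psi(s_iR(B))\ge\eta^2/2$. Each of these satisfies

$$
\eta^2/2\le s_i\sqrt M\le\eta^{-1}(2/\eta^2)^{1/(q-2)}.\qquad\square
$$

# E. Proofs for the Sampling Methods

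*Proof of Corollary 5.1.* Solving (1.1) gives $R(B)=\min\{Ms,(Ms^{2-q})^{1/q}\}$ and $P(B)<1/s$. Substitute these into Theorem 3.3. $\square$

*Proof of Theorem 5.2.* Let $z$ be of order $n^{1/(2+\omega)}$. Apart from the outliers, about $nz^{-\omega}$ examples of a class have strength at most $1/z$. Comparing sums with integrals gives

$$
\sum_{i\in S_k}s_i(1-s_iz)_+=\Theta(nz^{-1-\omega}),\qquad\sum_{i\in S_k}s_i\min\{1,(s_iz)^{1-q}\}=O(nz^{-1-\omega}). \tag{E.1}
$$

The second estimate uses $\omega<q-2$. The outliers contribute at most $1$ to either sum. By (B.1), $P=\Theta(n^{1/(2+\omega)})$, with constants depending only on $\omega$.

**Mid-angle.** Take $M=\lceil(C_1\Gamma P)^2\rceil$ and $z=\sqrt M/\lambda=(1+o(1))\kappa^2\Gamma P$. The band $[1/z,2/z]$ contains $(2^\omega-1+o(1))nz^{-\omega}$ examples. This exceeds $M=\lambda^2z^2$ when $\Gamma\le\Gamma_0$. Since $\Gamma<1/2$, we also have $\sqrt M\le C_1P$ for large $n$. Theorem 3.4(2) applies.

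For the other methods, let $M=o(n)$ and $z=\kappa\Gamma P/2$. By Theorem 3.3(1), it suffices to show $R(B_k)<z$ for all $k<K$. We use the bounds $R(B)\le\sum_Bs_i$ and $R(B)^q\le\sum_Bs_i^{2-q}$, both immediate from (1.1).

**Big-angle.** All selected strengths are at most $1/n$, so $R(B_k)\le1$.

**Small-angle.** All selected strengths are $1-o(1)$, so $R(B_k)=O(M^{1/q})=o(P)$.

**Random.** Each example is selected with probability at most $M/n$. By (B.1), (E.1) and Markov's inequality, $\mathbb P(R(B_k)\ge z)=O(M/n)$. A union bound over the classes finishes this case.

**Herding.** The mean strength $\bar s$ converges to a limit in $(0,1)$. Fix $\eta>0$ with $8\eta<\min\{\bar s,1-\bar s\}$ for large $n$. Let $\Delta_j$ be the sum of $s_i-\bar s$ over the first $j$ selected examples. Step $j$ minimizes

$$
\Big\|\sum_{i\text{ selected}}\mathbf x_i-j\bar{\mathbf x}\Big\|^2=\Delta_j^2+j-\frac{j^2}{|S_k|}+o(1),
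$$

where $\bar{\mathbf x}$ is the class mean and the error vanishes as $\zeta\to0$.

Suppose $|\Delta_{j-1}|\le2\eta$. On each side of $\bar s$, there are $\Theta(n)$ unused examples with $|s_i-\bar s|\in[\eta/2,\eta]$. One of them gives $|\Delta_j|\le3\eta/2$, so the greedy choice gives $|\Delta_j|\le2\eta$. By induction, every selected strength is at least $\bar s-4\eta\ge\bar s/2$. Thus $R(B_k)=O(M^{1/q})=o(P)$. $\square$

*Proof of Proposition 5.3.* Define

$$
Q(a)=\min\Big\{\tfrac12\|\mathbf z\|^2+\tfrac12\sum_{i\in S_2}(1+s_i\langle\mathbf z,\boldsymbol\mu_2\rangle)_+^2:\ \mathbf z\in\operatorname{span}(\boldsymbol\mu_1,\boldsymbol\mu_2),\ \langle\mathbf z,\boldsymbol\mu_1\rangle=a\Big\}.
$$

This function is strongly convex and continuously differentiable. Eliminating the noise coordinates shows that $a$ minimizes $Q(a)+\frac12\sum_{i\in B_1}(1-s_ia)_+^2$. So for every real $t$, the difference $a-t$ has the sign of

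$$
\sum_{i\in B_1}s_i(1-s_it)_+-Q'(t).
$$

Taking $t=0$ proves item 1.

For item 2, let $a_*>0$ be the unique solution of $Q'(a_*)=M/(4a_*)$. We have $s(1-sa_*)_+\le1/(4a_*)$, with equality only at $s=1/(2a_*)$. Taking $t=a_*$ gives $a\le a_*$, with equality exactly when all strengths equal $1/(2a_*)$. $\square$
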